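\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xb}{\overline{x}}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Sharp Thresholds for Lagrange Multiplier Criteria]{Sharp Thresholds for Lagrange Multiplier Global Optimality Criteria in Random Non-Convex Quadratic Programming}
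\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a quadratic program with box and binary variables, the Lagrange multiplier criterion declares a Karush--Kuhn--Tucker (KKT) point globally optimal when the Hessian of the Lagrangian is positive semi-definite. We determine when this criterion succeeds on a large random program. The Hessian of the objective is $aI_n+W$, where $W$ is a Gaussian symmetric matrix, and the linear term is Gaussian of strength $h$; the program is non-convex for $a<2$. For box constraints we find two explicit thresholds $0<a_u(h)<a_c(h)<2$. With probability tending to one, the criterion holds at the global minimizer if $a>a_c$, while the duality gap is proportional to the dimension if $a<a_c$. Nevertheless, for every $a>a_u$ the program has exactly one KKT point, and this point can be computed in nearly linear time. Below $a_u$ the expected number of KKT points is exponential. Thus between the thresholds the local necessary conditions are already sufficient, but no choice of Lagrange multipliers proves it. If a positive proportion of the variables is binary, the criterion fails for all $a$ and $h$.
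\end{abstract}
\maketitle

\section{Introduction}\noindent
The KKT conditions produce candidates for the global minimizer of a non-convex program, and a further test is needed to recognize the right one. For quadratic programs with bounded variables the standard test asks whether the multipliers of the candidate make the Lagrangian convex. It was given for binary variables by Beck and Teboulle \cite{BT} and for box constraints by Jeyakumar, Rubinov and Wu \cite{JRW}. Muraleetharan, Selvarajan, Srisatkunarajah and Thirulogasanthar \cite{MSST} extended it to mixed variables and quadratic constraints, in order to distinguish global from local minimizers, and illustrated it in two variables. The test is only sufficient, and two questions decide its worth. Does it recognize the global minimizer of a typical large non-convex program? When it does not, are competing local minimizers the reason?

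We answer both questions for the model problem
\begin{eqnarray*}
\mbox{(P)}\qquad \min_{x\in\R^n} f(x)&=&\tfrac12x^TQx-b^Tx,\qquad Q=aI_n+W,\\
\mbox{s.t.}\quad x_i&\in&[-1,1],\quad i\in I,\\
x_i&\in&\{-1,1\},\quad i\in J,
\end{eqnarray*}
where $I,J$ is a deterministic partition of $\{1,\dots,n\}$. The matrix $W$ is drawn from the Gaussian orthogonal ensemble (GOE): it is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. The vector $b\sim N(0,h^2I_n)$ is independent of $W$. The numbers $a\in\R$ and $h>0$ are fixed and $n\to\infty$. The spectrum of $W$ fills $[-2,2]$, so for $a<2$ a positive proportion of the eigenvalues of $Q$ is negative.

For $J=\emptyset$ we obtain explicit numbers $0<a_u<a_c<2$, depending on $h$, with the following properties (Theorems \ref{Tcrit}, \ref{Tuniq}, \ref{Tmany} and \ref{Tgap}). All entries except the expectation hold with probability tending to one.
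\begin{center}
\begin{tabular}{l|l|l|l}
range & KKT points & multiplier criterion & duality gap\\ \hline
$a>a_c$ & exactly one & holds & zero\\
$a_u<a<a_c$ & exactly one & fails & of order $n$\\
$0\le a<a_u$ & exponentially many in expectation & fails & of order $n$
\end{tabular}
\end{center}
The first row includes programs in which almost half of the eigenvalues of $Q$ are negative. The second row shows that the failure of the criterion need not come from other local minimizers. This row is wide: $a_c/a_u\sim\log h$ as $h\to\infty$.

The criterion holds at some point exactly when Shor's semi-definite relaxation is exact. Exactness for random programs was proved by Burer and Ye \cite{BY} and by Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} when the constraints are few compared with the variables. However, (P) has one constraint for each variable. Qiu and Y{\i}ld{\i}r{\i}m \cite{QY} describe algebraically the box constrained instances with exact relaxations, and X.~Chen \cite{XC} treats random programs on the simplex. For binary variables, exactness thresholds are known when a solution is planted in the data \cite{Ba}, and the asymptotic value of the relaxation is known when $b=0$ \cite{MS}. Nothing is planted in (P), and its minimizer and multipliers depend on all the data. To our knowledge the threshold $a_c$ is new.

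Thresholds for the number of critical points of a random function are known on Euclidean spaces, spheres and products of spheres \cite{Fy,FL,HS}. As in those works we use the Kac--Rice formula, but here it must be summed over the $3^n$ faces of the box. The number $a_u$ is the analogue for (P) of the de Almeida--Thouless line \cite{AT}; for the free energy of binary spins in a centered Gaussian field, that line was shown to be exact by W.-K.~Chen \cite{WC}. For a related model on the orthant, a phase with a single equilibrium was predicted in \cite{BBC}, and the convex range was treated rigorously in \cite{AHMN}. We prove exact uniqueness on the box throughout the non-convex range $a_u<a<2$. Gaussian comparison has been used before to bound a Hessian at a data-dependent point, notably in \cite{Ce}. Our version treats the point and the test direction as the two columns of one matrix, and needs no conditioning. The variational problem of Section 4 is in the spirit of the vector spin calculations of \cite{JMR}.

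\section{Preliminaries}
\subsection{Notations}
We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\clip$ for the coordinatewise projection onto $[-1,1]$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Random terms written $o(n)$ are so in probability. For $x\in\R^n$ put
$$q_x=|x|^2/n,\qquad \sigma_x=\sqrt{h^2+q_x}.$$
The letter $z$ denotes a standard normal variable. Let $z'$ be another one, jointly Gaussian with $z$. If $\psi\geq0$ is bounded and non-increasing, then
\begin{equation}\label{cheb}
\E\,z'^2\psi(|z|)\le \E\,\psi(|z|),
\end{equation}
strictly if $z'=z$ and $\psi(|z|)$ is not constant. For $z'=z$ this is Chebyshev's association inequality, and the general case follows by regressing $z'$ on $z$. If $\eta$ is Lipschitz, then
\begin{equation}\label{herm}
\E(\eta(z)-\eta(z'))^2\le \E\,\eta'(z)^2\cdot\E(z-z')^2,
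\end{equation}
by the Hermite expansion of $\eta$ and the inequality $1-c^j\le j(1-c)$ for $|c|\le1$. For the Sudakov--Fernique inequality and Gaussian concentration see \cite{Ve}; for the semicircle law and asymptotic freeness see \cite{AGZ}.

\subsection{KKT Conditions and the Multiplier Criterion}
The Lagrangian of (P) and its dual value are
$$L(x,\mu)=f(x)+\frac12\sum_i\mu_i(x_i^2-1),\qquad d_n=\sup_{\mu_i\ge0,\ i\in I}\ \inf_{x\in\R^n}L(x,\mu).$$
A feasible $\xb$ is a \emph{KKT point} if $\nabla_xL(\xb,\mb)=0$ for some $\mb$ with $\mb_i\ge0$ and $\mb_i(1-\xb_i^2)=0$ for $i\in I$. Necessarily $\mb_i=-\xb_i\,\partial_if(\xb)$. Every local minimizer is a KKT point. For (P), the criterion of \cite[Theorem 3.2]{MSST} reads
\begin{equation}\label{SC}
Q+\diag(\mb)\succeq0 .\tag{SC}
\end{equation}
If it holds, then $\xb$ minimizes $L(\cdot,\mb)$, so that $f(\xb)=d_n=\min(\mathrm P)$.

\subsection{The Two Thresholds}
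For $\ell>0$ let $K=\max(\ell,|z|)$ and $\eta_\ell(z)=z/K=\clip(z/\ell)$. Define the following functions of $\ell$:
\begin{gather*}
p=\Prob(|z|<\ell),\qquad q=\E\,\eta_\ell^2,\qquad m=\E\,z\eta_\ell=p/\ell,\\
\sigma=\sqrt{h^2+q},\qquad \kappa=\ell\sigma,\qquad \chi=m/\sigma,\qquad A(\ell)=\kappa+\chi,\\
\Theta(\ell)=\min_{0<t<\ell}\ \frac{\E(K-t)^{-1}-m}{t}-q .
\end{gather*}
The formula $m=p/\ell$ is Gaussian integration by parts, and it gives $p=\kappa\chi$.

\begin{definition}\label{Dthr}
Let $\ell_u$ and $\ell_c$ be the solutions of
$$\E(|z|-\ell_u)_+=h^2\ell_u,\qquad \Theta(\ell_c)=h^2 .$$
The \emph{uniqueness threshold} is $a_u=A(\ell_u)$ and the \emph{certification threshold} is $a_c=A(\ell_c)$.
\end{definition}

For a random variable $\xi$ with $|\xi|\le1$, defined on the same space as $z$, put
$$\cE(\xi)=\frac a2\,\E\xi^2-\sqrt{h^2+\E\xi^2}\ \E z\xi .$$
When $a=A(\ell)$ we also put $\mu(z)=(\sigma|z|-\kappa)_+$ and
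$$E_0=\cE(\eta_\ell)=\frac{aq}2-\chi\sigma^2,\qquad \Phi_M=\max_{w<a}\Big(w-\E\frac1{a+M\mu(z)-w}\Big)\quad(M\ge1).$$
The next proposition shows that the thresholds are well defined and collects what we need about them.

\begin{proposition}\label{Pscalar}
\begin{itemize}
\item[(i)] $A$ is continuous, strictly increasing and unbounded. If $a=A(\ell)$ and $\lambda=\sqrt{h^2+\E\xi^2}/\sigma$, then
\begin{equation}\label{ident}
\cE(\xi)=E_0+\tfrac12\E\,\mu(1-\xi^2)+\tfrac12\E(\kappa+\mu)(\xi-\lambda\eta_\ell)^2 .
\end{equation}
\item[(ii)] $\kappa-\chi$ has the sign of $\ell-\ell_u$, and
$$a_u=2\sqrt{\Prob(|z|<\ell_u)}=2\sup_{|\xi|\le1}\frac{\E z\xi}{\sqrt{h^2+\E\xi^2}} .$$
\item[(iii)] $\ell_c$ exists and is unique, $\Phi_1$ has the sign of $a-a_c$, and $0<a_u<a_c<2$.
\item[(iv)] If $a>a_u$, then $\Phi_M>0$ for all large $M$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $\sigma z=(\kappa+\mu)\eta_\ell$ and $\E(\kappa+\mu)\eta_\ell^2=\sigma^2\chi$. Taking expectations in
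$$\lambda\sigma z\xi=\tfrac12(\kappa+\mu)\big[\xi^2+\lambda^2\eta_\ell^2-(\xi-\lambda\eta_\ell)^2\big]$$
gives $\cE(\xi)=-\frac12\chi h^2-\frac12\E\mu\xi^2+\frac12\E(\kappa+\mu)(\xi-\lambda\eta_\ell)^2$. As $\mu\eta_\ell^2=\mu$, this is (\ref{ident}). It shows that $\eta_\ell$ is the only minimizer of $\cE$, so $A$ is injective. Since $A$ is continuous and $A(\ell)\ge h\ell$, it is increasing and unbounded.

(ii) The function $\sigma(\kappa-\chi)=h^2\ell-\E(|z|-\ell)_+$ increases strictly from a negative value to $+\infty$. Among variables with $\E\xi^2=q(\ell)$, the quantity $\E z\xi$ is largest for $\eta_\ell$, which maximizes $z\xi-\ell\xi^2/2$ pointwise. Hence the supremum equals $\sup_\ell\chi$. Now $m'=\ell q'/2$ and $q'<0$, so $\chi'=q'(\kappa-\chi)/(2\sigma^2)$. Thus $\chi$ is largest at $\ell_u$, where $\chi=\kappa=\sqrt p$.

(iii) By (\ref{cheb}), $\E K^{-1}>m$. So the expression minimized in $\Theta$ blows up at $t=0$ and at $t=\ell$, and $\Theta$ is continuous. At fixed $t$ the derivative of this expression in $\ell$ is
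$$\frac1t\,\E\,\one_{|z|<\ell}\Big[\frac{z^2}{\ell^2}\Big(1+\frac{2t}\ell\Big)-\frac1{(\ell-t)^2}\Big],$$
which is negative by (\ref{cheb}) and $(1-t/\ell)^{-2}\ge1+2t/\ell$. So $\Theta$ is strictly decreasing. Also $(\E K^{-1}-m)/\ell-1\le\Theta\le4/\ell^2$, the upper bound coming from $t=\ell/2$. Hence $\ell_c$ exists and is unique.

Since $a+\mu=\chi+\sigma K$, the substitution $w=\chi+\sigma t$ gives
$$\sigma\Phi_1=\max_{t<\ell}\big[m+\sigma^2t-\E(K-t)^{-1}\big].$$
For $t\le0$ the bracket is negative, because $\E(K-t)^{-1}>\E z^2(K-t)^{-1}\ge m+tq\ge m+t\sigma^2$. So $\Phi_1$ has the sign of $h^2-\Theta(\ell)$, which is that of $a-a_c$.

For $0<t<\ell$ we have $\E(K-t)^{-1}>p/(\ell-t)\ge m(1+t/\ell)$. Therefore $\Theta(\ell)>m/\ell-q=\E(|z|-\ell)_+/\ell$. In particular $\Theta(\ell_u)>h^2$, and $a_u<a_c$. At $a=2$ the choice $w=1$ gives $\Phi_1>0$, so $a_c<2$.

(iv) The choice $w=a-\sqrt p$ gives $\lim_{M\to\infty}\Phi_M\ge a-2\sqrt p=(\sqrt\kappa-\sqrt\chi)^2>0$.
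\end{proof}

\subsection{Two Gaussian Lemmas}
Let $\Gamma$ be an $n\times3$ matrix of independent standard normal entries. The first lemma supplies all our lower bounds.

\begin{lemma}\label{Lcomp}
Fix $c_1,c_2\in\{0,1\}$. Let $\mathcal V$ be a deterministic compact set of $n\times2$ matrices $V=(v_1,v_2)$ with $|v_k|^2\le n$, and let $\varphi$ be a deterministic continuous function on $\mathcal V$. There are vectors $g_k=g_k(V)\in\R^3$ with $g_k^Tg_l=h^2c_kc_l+v_k^Tv_l/n$ such that
$$\min_{\mathcal V}\Big[\varphi(V)+\sum_{k=1}^2\big(\tfrac12v_k^TWv_k-c_kb^Tv_k\big)\Big]\ \ge\ \min_{\mathcal V}\Big[\varphi(V)-\sum_{k=1}^2v_k^T\Gamma g_k\Big]-o(n).$$
\end{lemma}
\begin{proof}
Let $S=(V^TV)^{1/2}$, and let $g_k$ consist of $hc_k$ followed by the $k$-th column of $S/\sqrt n$. The first column of $\Gamma$ then contributes a process with the same law as the terms in $b$. Between $V$ and $V'$, the remaining parts of the two processes have increments of variances
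$$\frac1{2n}\|VV^T-V'V'^T\|_F^2\qquad\text{and}\qquad\frac1n\|VS-V'S'\|_F^2 .$$
The Araki--Yamagami inequality \cite{AY} states that $\|(XX^T)^{1/2}-(YY^T)^{1/2}\|_F^2\le2\|X-Y\|_F^2$. With $X=VS$ and $Y=V'S'$ it shows that the first variance is at most the second. The Sudakov--Fernique inequality now compares the expected minima. Both minima are $O(\sqrt n)$-Lipschitz functions of standard normal variables, so they lie within $o(n)$ of their expectations.
\end{proof}

We call the bracket on the right the \emph{comparison value} of $V$. The empirical law of the rows of $\Gamma$ converges in the quadratic Wasserstein distance. Hence averages of a continuous function of $((\Gamma g)_i,(\Gamma g')_i)$ of at most quadratic growth converge to their expectations, uniformly for bounded $g,g'$. In particular, let $a=A(\ell)$, $x\in[-1,1]^n$, $|g|=\sigma_x$, $(z_i)=\Gamma g/|g|$ and $\lambda=\sigma_x/\sigma$. The computation leading to (\ref{ident}) gives, uniformly in $x$ and $g$,
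\begin{equation}\label{identn}
\frac a2|x|^2-x^T\Gamma g=nE_0+\frac12\sum_i\mu(z_i)(1-x_i^2)+\frac12\sum_i(\kappa+\mu(z_i))\big(x_i-\lambda\eta_\ell(z_i)\big)^2+o(n).
\end{equation}

The second lemma constructs good points by approximate message passing. Suppose $|J|=\lfloor\vartheta n\rfloor$. Let $\iota$ be a random \emph{type}, independent of $z$, equal to $J$ with probability $\vartheta$ and to $I$ otherwise. A function that depends on the type is applied to coordinate $i$ with the type of $i$.

\begin{lemma}\label{Lamp}
Let $\psi:\R\to[-1,1]$ be Lipschitz and piecewise $C^1$, possibly depending on the type. Let $U\sim N(0,\sigma_0^2)$ be independent of $\iota$, and put $q_0=\E\psi(U)^2$ and $\chi_0=\E\psi'(U)$. Assume that $\sigma_0^2=h^2+q_0$ and $\E\psi'(U)^2<1$. Define
$$x^{-1}=0,\qquad x^0=\sqrt{q_0}\,(1,\dots,1)^T,\qquad u^{k}=b-Wx^{k-1}-\chi_0x^{k-2},\qquad x^k=\psi(u^k).$$
For fixed $k\ge1$, the empirical law of the types and the entries of $u^k$ converges to that of $(\iota,U)$. Moreover $f(x^k)/n$ converges in probability to a number which tends to $aq_0/2-\chi_0\sigma_0^2$ as $k\to\infty$.
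\end{lemma}
\begin{proof}
We use the state evolution theorem \cite{Bo,BM,JM}. It states that the empirical law of the types and of $(b,u^1,\dots,u^k)$ converges, with second moments, to that of $(\iota,B,U^1,\dots,U^k)$. Here $(B,U^1,\dots,U^k)$ is centered Gaussian and independent of $\iota$, with
$$\E B^2=\E BU^k=h^2,\qquad \E U^{k+1}U^{l+1}=h^2+\E X^kX^l,\qquad X^0=\sqrt{q_0},\quad X^k=\psi(U^k).$$
Every $U^k$ has variance $\sigma_0^2$. By (\ref{herm}),
$$\E(U^{k+2}-U^{k+1})^2=\E(X^{k+1}-X^k)^2\le\E\psi'(U)^2\cdot\E(U^{k+1}-U^k)^2,$$
so these quantities tend to zero. Let $n\to\infty$ and then $k\to\infty$. Integration by parts gives $b^Tx^k/n\to\chi_0h^2$ and
$$(x^k)^T(b-Wx^k)/n=(x^k)^T(u^{k+1}+\chi_0x^{k-1})/n\to\chi_0(\sigma_0^2+q_0).$$
Substitute these limits in $2f(x)=a|x|^2-x^T(b-Wx)-b^Tx$.
\end{proof}

\section{The Box Constrained Quadratic Programming Problem}
In this section $J=\emptyset$. When $a>a_u$, the quantities $p,q,\sigma,\kappa,\chi,\mu,E_0$ refer to the unique $\ell$ with $A(\ell)=a$.

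\subsection{A Necessary Condition for KKT Points}
We first show that above $a_u$ all KKT points, including saddle points, have almost the same value.

\begin{theorem}\label{Tvalue}
Let $a>a_u$ and $\varepsilon>0$. With high probability every KKT point $x$ of (P) satisfies $|f(x)-nE_0|\le\varepsilon n$.
\end{theorem}
\begin{proof}
For $x$ in the box let $F=\{i:|x_i|<1\}$ and
$$p_x=\frac{|F|}n,\qquad t_x=\frac{b^Tx-\frac12x^TWx}{n\sigma_x^2},\qquad \omega_x=-\frac{x^TWx}{2n}-q_xt_x .$$
Then $f(x)=n(aq_x/2-t_x\sigma_x^2)$. We call $(q_x,t_x,p_x,\omega_x)$ the \emph{parameters} of $x$.

\textbf{Step 1: a good event.} Fix $t_1\in(a_u/2,a/2)$. For a unit vector $g$, couple the empirical law of $\Gamma g$ with $z$. Proposition \ref{Pscalar}(ii) then gives $x^T\Gamma g\le n\sigma_xa_u/2+o(n)$, uniformly in $x$ and $g$. Lemma \ref{Lcomp}, with $V=(x,0)$, $c=(1,0)$ and $\varphi=t_1n\sigma_x^2$, yields
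$$\min_x\ n\sigma_x^2(t_1-t_x)\ge(t_1-a_u/2)h^2n-o(n).$$
So w.h.p.\ $t_x\le t_1$ on the whole box.

Let $\Omega(r)$ be $r$ times the integral of $\log|a+\cdot|$ against the semicircle law of variance $r$. For $a\ge0$ this classical integral is
\begin{equation}\label{Omega}
\Omega(r)=\begin{cases}\frac12t_r^2+r\log(a-t_r),\quad t_r=\frac12\big(a-\sqrt{a^2-4r}\big),&r\le a^2/4,\\[2pt]
\frac14a^2-\frac12r+\frac12r\log r,&r\ge a^2/4.\end{cases}
\end{equation}
For fixed $\delta>0$, the sum of $\log\max(|\lambda|,\delta)$ over the eigenvalues $\lambda$ of $Q_{FF}$ is an $O(1/\delta)$-Lipschitz function of standard normal variables. It exceeds its mean by $\delta n$ with probability at most $e^{-c(\delta)n^2}$. Take a union bound over the $2^n$ sets $F$, use the semicircle law, and let $\delta\to0$. This gives a deterministic sequence $\delta_n\to0$ such that w.h.p.
$$\log|\det Q_{FF}|\le n\Omega(|F|/n)+n\delta_n\qquad\text{for all }F.$$
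Let $\mathcal G$ be the event that these two bounds hold and that $\|W\|\le3$ and $|b|\le2h\sqrt n$. It has high probability, and on it the parameters lie in a fixed compact set.

\textbf{Step 2: the counting formula.} A point $x$ is a KKT point if and only if $y=b-Wx$ satisfies
\begin{equation}\label{face}
y_F=ax_F,\qquad x_iy_i\ge a\quad(i\notin F).
\end{equation}
On a fixed face and for fixed $W$, the map $(x_F,y_{F^c})\mapsto b=y+Wx$ is affine with Jacobian $|\det Q_{FF}|$. Changing variables in the integral over $b$ gives the Kac--Rice formula
\begin{equation}\label{KR}
\E\sum_{x\text{ KKT}}\one_{\mathcal A(x)}=\sum_{\text{faces}}\int\pi_x(y)\,\E\big[\,|\det Q_{FF}|\one_{\mathcal A(x)}\ \big|\ b-Wx=y\big]\,dx_F\,dy_{F^c}
\end{equation}
for any events $\mathcal A(x)$. The integral is over (\ref{face}), and $\pi_x$ is the density of $b-Wx\sim N(0,\sigma_x^2I_n+xx^T/n)$. For any $\kappa_0>0$, the substitution
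\begin{equation}\label{subs}
u=y-(a-\kappa_0)x,\qquad x=\clip(u/\kappa_0),\qquad dx_F\,dy_{F^c}=\kappa_0^{-|F|}\,du
\end{equation}
merges all these integrals into one integral over $u\in\R^n$.

\textbf{Step 3: the Gaussian weight.} Fix $x\ne0$. Let $y_\perp$ be the component of $y$ orthogonal to $x$, and put $t'=b^Tx/(nh^2)$ and $t''=-x^TWx/(2nq_x)$. These three are independent centered Gaussians, with joint density proportional to $e^{-S}$, where
$$S=\frac{|y_\perp|^2}{2\sigma_x^2}+\frac{nh^2t'^2}{2q_x}+nt''^2 .$$
We have $t'=t_x-\omega_x/h^2$, $t''=t_x+\omega_x/q_x$ and $x^T(y-t_xx)=n(\sigma_x^2t_x+\omega_x)$. Expanding the squares gives
$$S=\frac{|y-t_xx|^2}{2\sigma_x^2}+\frac{nt_x^2}2+\frac{n\omega_x^2}{2h^2\sigma_x^2}+\frac{n\omega_x^2}{q_x^2}.$$
Given $y$, the pair $(t',t'')$ has one Gaussian degree of freedom left. So for an event $\mathcal B$ determined by this pair, the Gaussian tail bound gives
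$$\pi_x(y)\,\Prob(\mathcal B\mid y)\le2(2\pi\sigma_x^2)^{-n/2}e^{-\inf S},$$
where the infimum is over the pairs in $\mathcal B$ compatible with $y$.

Now fix $(q_0,t_0,p_0,\omega_0)$ with $t_0\le t_1$, and put $\sigma_0^2=h^2+q_0$ and $\kappa_0=a-t_0>a/2$. Let $N_\delta$ count the KKT points whose parameters are within $\delta$ of these values. On $\mathcal G$ we have $|y|=O(\sqrt n)$. Drop the last term of $S$ and use (\ref{KR}) and (\ref{subs}). We get
\begin{equation}\label{rate}
\frac1n\log\E[N_\delta\one_{\mathcal G}]\le\Omega(p_0)-p_0\log\kappa_0-\frac{t_0^2}2-\frac{\omega_0^2}{2h^2\sigma_0^2}+\frac1n\log P_\delta+o(1),
\end{equation}
where $o(1)\to0$ as $n\to\infty$ and then $\delta\to0$. Here $P_\delta$ is the probability, for $u\sim N(0,\sigma_0^2I_n)$ and $x=\clip(u/\kappa_0)$, that $q_x$, $x^Tu/n$ and $p_x$ are within $O(\delta)$ of $q_0$, $\sigma_0^2t_0+\omega_0$ and $p_0$ respectively.

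\textbf{Step 4: the sign of the exponent.} We show that for small $\delta$ the right side of (\ref{rate}) is eventually below a negative constant, unless $aq_0/2-t_0\sigma_0^2=E_0$.

\textbf{Case 1:} $p_0\le\kappa_0^2$. The function $\phi(t)=t^2/2+p_0\log(a-t)$ has derivative $(t(a-t)-p_0)/(a-t)$. If $p_0\le a^2/4$, its minimum on $t\le a/2$ is $\Omega(p_0)$. If $p_0>a^2/4$, it is decreasing, and
$$\phi(t_0)\ge\phi(a-\sqrt{p_0})=\Omega(p_0)+(a/2-\sqrt{p_0})^2 .$$
In both cases the first three terms of (\ref{rate}) have a non-positive sum. So the claim holds if $\omega_0\ne0$. Let $\omega_0=0$ and $\ell_0=\kappa_0/\sigma_0$. By Chernoff's bound, $P_\delta$ decays at an exponential rate independent of small $\delta$, unless $q_0=q(\ell_0)$ and $\sigma_0t_0=m(\ell_0)$. These two equations give $a=\kappa_0+t_0=A(\ell_0)$. Then $\ell_0=\ell$, $q_0=q$, $t_0=\chi$, and $aq_0/2-t_0\sigma_0^2=E_0$.

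\textbf{Case 2:} $p_0>\kappa_0^2$. Put $\theta=\sqrt{p_0}-\kappa_0>0$. The map $u\mapsto u+\theta\clip(u/\kappa_0)$ is a bijection of $\R^n$, so
$$\E\Big[(1+\theta/\kappa_0)^{|F|}\exp\Big(-\frac{2\theta x^Tu+\theta^2|x|^2}{2\sigma_0^2}\Big)\Big]=1 .$$
By Markov's inequality,
$$\frac1n\log P_\delta\le\theta t_0+\frac{\theta\omega_0}{\sigma_0^2}+\frac{\theta^2q_0}{2\sigma_0^2}-p_0\log\frac{\sqrt{p_0}}{\kappa_0}+O(\delta).$$
Use $\theta\omega_0\le\theta^2h^2/2+\omega_0^2/(2h^2)$ and the second line of (\ref{Omega}). With $\Delta=a-2t_0>0$, the right side of (\ref{rate}) is then, up to $o(1)$, at most
$$\frac{a^2}4-\frac{p_0}2-\frac{t_0^2}2+\theta t_0+\frac{\theta^2}2=\Delta\Big(\frac a2+\frac\Delta4-\sqrt{p_0}\Big)<-\frac{\Delta^2}4,$$
because $\sqrt{p_0}>\kappa_0=(a+\Delta)/2$.

The parameters allowed by $\mathcal G$ with $|aq_0/2-t_0\sigma_0^2-E_0|\ge\varepsilon$ lie in a compact set. Finitely many of the neighbourhoods just found cover it, and the theorem follows from Markov's inequality.
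\end{proof}

\subsection{Sufficient Global Optimality Conditions}
Let $\xb$ be a global minimizer, with multipliers $\mb$. For $M\ge1$ and $B\subseteq\{1,\dots,n\}$ put
$$H_{M,B}=Q+M\diag(\mb_i\one_{i\notin B}).$$
The matrix in (\ref{SC}) is $H_{1,\emptyset}$. The next lemma is the main estimate for these matrices.

\begin{lemma}\label{Lhess}
Let $a>a_u$, $M\ge1$ and $0<\gamma<\Phi_M$. There is $\beta>0$ such that w.h.p.\ $H_{M,B}\succeq\gamma I_n$ for all $B$ with $|B|\le\beta n$.
\end{lemma}
\begin{proof}
Choose $\gamma'\in(\gamma,\Phi_M)$ and $w<a$ with $\E(a+M\mu-w)^{-1}<w':=w-\gamma'$. Let $\beta,\tau\in(0,1)$ be small constants, to be fixed below, and let $\theta=\beta\tau/M$. Let $\mathcal V$ be the set of pairs $(x,v)$ such that $x\in[-1,1]^n$, $|v|^2=\theta n$, and $x_i^2+Mv_i^2\le1$ outside some set $B'$ of at most $2\beta n$ indices. We first show that, for small $\beta$,
\begin{equation}\label{two}
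\min_{\mathcal V}\big[f(x)+\tfrac12v^TQv\big]\ge nE_0+\tfrac12\gamma'\theta n-o(n).
\end{equation}
Apply Lemma \ref{Lcomp} with $c=(1,0)$ and $\varphi=a(|x|^2+|v|^2)/2$. Write $\Gamma g_1=\sigma_x(z_i)$ and $\Gamma g_2=\sqrt\theta\,(z_i')$, and let
$$R_i=\big(a+M\mu(z_i)\one_{i\notin B'}-w\big)^{-1}.$$
The $R_i$ are bounded. The squared norms of any $2\beta n$ rows of $\Gamma$ sum to at most $\varepsilon_\beta n$ w.h.p., where $\varepsilon_\beta\to0$ as $\beta\to0$. So by (\ref{cheb}) we can fix $\beta$ such that w.h.p.\ $\sum_iz_i'^2R_i\le w'n$ throughout $\mathcal V$. By the Cauchy--Schwarz and arithmetic-geometric mean inequalities,
$$v^T\Gamma g_2\le\Big(w'|v|^2\sum_i\frac{v_i^2}{R_i}\Big)^{1/2}\le\frac{a-\gamma'}2|v|^2+\frac12\sum_{i\notin B'}\mu(z_i)Mv_i^2 .$$
The last sum is at most $\sum_i\mu(z_i)(1-x_i^2)$. Together with (\ref{identn}) this proves (\ref{two}).

Suppose now that $\|W\|\le3$ and that $v^TH_{M,B}v<\gamma|v|^2$, where $|B|\le\beta n$ and $|v|^2=\theta n$. At most $\beta n$ indices satisfy $Mv_i^2>\tau$; add them to $B$ to form $B'$. Put
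$$\psi_i=Mv_i^2\one_{i\notin B'},\qquad x_i=\xb_i\sqrt{1-\psi_i}.$$
Then $(x,v)\in\mathcal V$. We have $1-\sqrt{1-\psi_i}\le(1+\tau)\psi_i/2$ and $|x-\xb|^2\le\sum_i\psi_i^2\le\tau M\theta n$. Hence
$$f(x)\le f(\xb)+\frac{1+\tau}2\sum_i\mb_i\psi_i+\frac12\|Q\|\tau M\theta n .$$
Also $\sum_i\mb_i\psi_i\le\gamma\theta n-v^TQv$. Therefore
$$f(x)+\tfrac12v^TQv\le f(\xb)+(\gamma/2+C\tau)\theta n,$$
where $C$ depends only on $a,M,\gamma$. By Theorem \ref{Tvalue}, $f(\xb)=nE_0+o(n)$. If $C\tau<(\gamma'-\gamma)/2$, then w.h.p.\ this contradicts (\ref{two}).
\end{proof}

\begin{theorem}\label{Tcrit}
If $a>a_c$, there is $\gamma>0$ such that w.h.p.\ the global minimizer of (P) satisfies $Q+\diag(\mb)\succeq\gamma I_n$. In particular (\ref{SC}) holds and the duality gap is zero.
\end{theorem}
\begin{proof}
By Proposition \ref{Pscalar}(iii), $a>a_u$ and $\Phi_1>0$. Apply Lemma \ref{Lhess} with $M=1$ and $B=\emptyset$.
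\end{proof}

For $a_u<a<a_c$ we use Lemma \ref{Lhess} with large $M$. This controls $f$ only near $\xb$, so we must also locate the almost optimal points.

\begin{lemma}\label{Lclose}
Let $a>a_u$ and $r>0$. There is $\varepsilon>0$ such that w.h.p.\ any two feasible points with $f\le n(E_0+\varepsilon)$ are at distance less than $r\sqrt n$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{Lcomp} to the feasible pairs $(x,x')$ with $|x-x'|\ge r\sqrt n$, with $c=(1,1)$ and $\varphi=a(|x|^2+|x'|^2)/2$. It suffices to show that w.h.p.\ no such pair has comparison value at most $n(2E_0+3\varepsilon)$.

For such a pair, (\ref{identn}) shows that $x$ is within $O(\sqrt{\varepsilon n})$ of $\lambda\eta_\ell(\Gamma g_1/|g_1|)$. Taking norms gives $\lambda^2\sigma^2=h^2+\lambda^2q+O(\sqrt\varepsilon)$, so $\lambda=1+O(\sqrt\varepsilon)$ and $|g_1|=\sigma+O(\sqrt\varepsilon)$. The same holds for $x'$ and $g_2$. Now $\E\eta_\ell'^2/\sigma^2=p/\kappa^2=\chi/\kappa$, so (\ref{herm}) gives
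$$|x-x'|/\sqrt n\le\sqrt{\chi/\kappa}\ |g_1-g_2|+O(\sqrt\varepsilon).$$
But $|g_1-g_2|=|x-x'|/\sqrt n$ and $\chi<\kappa$. Hence $r=O(\sqrt\varepsilon)$, which is false for small $\varepsilon$.
\end{proof}

We can now show that above $a_u$ the necessary conditions are themselves sufficient.

\begin{theorem}\label{Tuniq}
Let $a>a_u$. With high probability (P) has exactly one KKT point, namely its global minimizer $\xb$. Moreover, for every $\delta\in(0,1)$, a feasible point within distance $\delta$ of $\xb$ is found by $O(\log(n/\delta))$ multiplications by $W$, each followed by $O(n)$ operations. The constants depend only on $a$ and $h$.
\end{theorem}
\begin{proof}
By Proposition \ref{Pscalar}(iv), choose $M$ and $\gamma$ with $0<\gamma<\Phi_M$, and take $\beta$ from Lemma \ref{Lhess}. We may assume $\|W\|\le3$ and $|\mb|=O(\sqrt n)$. So there is a constant $C$ such that at most $\beta n/2$ multipliers exceed $C$. Put
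$$r=\sqrt{\beta/2}\,/M,\qquad \alpha=(a+3+MC)^{-1},\qquad T(x)=\clip(x-\alpha\nabla f(x)).$$
Let $x=\xb+d$ be feasible with $|d|\le r\sqrt n$, and let $B=\{i:M|d_i|>1\text{ or }\mb_i>C\}$. Then $|B|\le\beta n$, so $\gamma I_n\preceq H_{M,B}\preceq\alpha^{-1}I_n$.

If $\mb_i>0$, then $d_i=-\xb_i|d_i|$. Hence the vector $\nu=\nabla f(x)-H_{M,B}\,d$ has entries
$$\nu_i=-\mb_i\xb_i\big(1-M|d_i|\one_{i\notin B}\big).$$
The last factor is non-negative, so $\xb=\clip(\xb-\alpha\nu)$. As $\clip$ is non-expansive,
\begin{equation}\label{contr}
|T(x)-\xb|\le|(I_n-\alpha H_{M,B})d|\le(1-\alpha\gamma)|x-\xb| .
\end{equation}

By Theorem \ref{Tvalue} and Lemma \ref{Lclose}, every KKT point lies within $r\sqrt n$ of $\xb$. It is a fixed point of $T$, so by (\ref{contr}) it equals $\xb$.

Finally, Lemma \ref{Lamp} applies to $\psi(u)=\clip(u/\kappa)$ and $\sigma_0=\sigma$, since $\E\psi'^2=\chi/\kappa<1$. Its limiting value is $E_0$. By Lemma \ref{Lclose}, a bounded number of its steps gives a point within $r\sqrt n$ of $\xb$. From there iterate $T$ and use (\ref{contr}).
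\end{proof}

Immediately below $a_u$ the expected count becomes exponential.

\begin{theorem}\label{Tmany}
Let $0\le a<a_u$, and let $N$ be the number of KKT points of (P). Then
$$\liminf_{n\to\infty}\frac1n\log\E N\ \ge\ \frac{h^2(a_u-a)^2}{8(1+h^2)} .$$
\end{theorem}
\begin{proof}
In this proof $p,q,\sigma,\kappa,\chi$ are taken at $\ell_u$, so $\kappa=\chi=\sqrt p=a_u/2$. Put $\Delta=a_u-a$. Use (\ref{KR}) and (\ref{subs}) with $\kappa_0=\kappa$. Keep only those $u$ for which $q_x$, $p_x$, $x^Tu/n$ and $|u|^2/n$ are within $n^{-1/4}$ of $q$, $p$, $\kappa\sigma^2$ and $\sigma^2$. This set has $N(0,\sigma^2I_n)$-measure tending to one.

The exponent of $\pi_x(y)$ is $-\min_t\big[|y-tx|^2/(2\sigma_x^2)+nt^2/2\big]$. Take $t=a/2$, for which $y-tx=u-\Delta x/2$. Then $\pi_x(y)$ is at least the $N(0,\sigma^2I_n)$ density at $u$ times
$$\exp\Big(n\Big[-\frac{a^2}8+\frac{\Delta\kappa}2-\frac{\Delta^2q}{8\sigma^2}\Big]-o(n)\Big).$$

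Next, let $Y$ be the orthogonal complement of $x_F$ in $\R^F$, and let $Q_Y$ be the compression of $Q$ to $Y$. As $Y\perp x$, this is a shifted GOE matrix independent of $(Wx,b)$. Write $x_F/|x_F|=c_1x/|x|+c_2e$, with a unit vector $e\perp x$. Then $e\perp Y$ and $c_2^2\ge1-p_x$. The determinant of $Q_{FF}$ is an affine function of $e^TWe$ with slope $c_2^2\det Q_Y$. The variable $e^TWe\sim N(0,2/n)$ is independent of $(Wx,b)$ and of the coefficients of this function. Hence
$$\E\big[\,|\det Q_{FF}|\ \big|\ b-Wx=y\big]\ge(1-p_x)\,n^{-1/2}\,\E|\det Q_Y|=e^{n\Omega(p)+o(n)}.$$
The last equality is the known fact that the expected absolute determinant of a shifted GOE matrix grows at the rate given by the semicircle law \cite{Fy,BBM}.

By (\ref{Omega}), $\Omega(p)-p\log\kappa=a^2/4-\kappa^2/2$. Since $a=2\kappa-\Delta$, the exponents add up to
$$\frac{a^2}8-\frac{\kappa^2}2+\frac{\Delta\kappa}2-\frac{\Delta^2q}{8\sigma^2}=\frac{\Delta^2h^2}{8\sigma^2},$$
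and $\sigma^2\le1+h^2$.
\end{proof}

\begin{example}
For $h=1$, numerical evaluation of Definition \ref{Dthr} gives $a_u\approx1.16$ and $a_c\approx1.9$.

For large $h$, put $c=\sqrt{2/\pi}$. As $\ell\to0$ we have $p\sim c\ell$, $m\to c$ and $\E(|z|-\ell)_+\to c$. Also $\E(K-t)^{-1}=c\log(1/\ell)+O(1)$ when $t/\ell$ is fixed in $[0,1)$, so $\Theta(\ell)\sim c\,\ell^{-1}\log(1/\ell)$. Hence
$$a_u\sim\sqrt{\frac8\pi}\ \frac1h,\qquad a_c\sim\sqrt{\frac8\pi}\ \frac{\log h}h\qquad(h\to\infty).$$
In particular, for any $a>0$ the criterion succeeds once $h$ is a large enough constant. For small $a$, almost half of the eigenvalues of $Q$ are then negative.
\end{example}

\section{The Quadratic Programming Problem with Mixed Variables}
Now let $|J|=\lfloor\vartheta n\rfloor$ with $0\le\vartheta\le1$. In this section we assume that
\begin{equation}\label{hyp}
\vartheta>0\qquad\text{or}\qquad a<a_c .
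\end{equation}
The case $\vartheta=0$ will give the converse of Theorem \ref{Tcrit}.

\subsection{Optimality Conditions for a Scalar Problem}
Consider pairs $(\xi,\rho)$ of functions of $(\iota,z)$ such that $\rho\ge0$ and $\xi^2+\rho^2\le1$, with equality on the type $J$. Put
$$\cE(\xi,\rho)=\cE(\xi)+\frac a2\,\E\rho^2-\sqrt{\E\rho^2}\ \E\rho .$$
Let $E_*$ be the minimum of this functional, and let $E_1$ be its minimum subject to $\rho=0$.

Both minima are attained. Indeed, we may take $\xi$ to have the sign of $z$. The quantities $(\E|z||\xi|)^2$ and $(\E\rho)^2$ are concave functions of $\xi^2$ and $\rho^2$, and a geometric mean of non-negative concave functions is concave. So $\cE$ is a convex continuous function of $(\xi^2,\rho^2)$ on a closed bounded convex subset of $L^2$.

\begin{lemma}\label{Lscalar}
Assume (\ref{hyp}), and let $(\eta,\rho)$ minimize $\cE$. Put $q=\E\eta^2$, $\sigma^2=h^2+q$ and $s^2=\E\rho^2$. Then $s>0$, so that $E_*<E_1$. Moreover $\rho$ is continuous in $z$, and $\eta=\psi(\sigma z)$, where $\psi$ satisfies the hypotheses of Lemma \ref{Lamp} with $\sigma_0=\sigma$.
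\end{lemma}
\begin{proof}
Put $\chi=\E z\eta/\sigma$. We begin with an observation. Suppose that $\eta=\sigma z/(D-\chi)$, where $D>\max(\chi,w)$ almost surely and $D$ is non-decreasing in $|z|$ on each type. Suppose also that $R=(D-w)^{-1}$ is bounded and $\E R\le w$. Then (\ref{cheb}) and the convexity of the reciprocal give
$$w\ge\E z^2R\ge\E\frac{z^2}{D-\chi}+(w-\chi)\,\E\frac{z^2}{(D-\chi)^2}=\chi+(w-\chi)\frac q{\sigma^2}.$$
Since $q<\sigma^2$, it follows that
\begin{equation}\label{wchi}
w\ge\chi .
\end{equation}

\textbf{Case 1:} $s=0$. Varying $\eta$ on sets of small measure shows that it minimizes $\frac12(a-\chi)\xi^2-\sigma z\xi$ pointwise, over $[-1,1]$ or $\{-1,1\}$ according to the type. So $\eta=\sigma z/(D-\chi)$, where $D=\max(a,\chi+\sigma|z|)$ on the type $I$ and $D=\chi+\sigma|z|$ on the type $J$.

Let $D_0$ be the essential infimum of $D$. On some type of positive probability $D-D_0\le\sigma|z|$, so $\E(D-w)^{-2}\to\infty$ as $w\uparrow D_0$. Choose $w<D_0$ such that $R=(D-w)^{-1}$ has $\E R^2=1$. The pairs $(\eta\sqrt{1-\theta R^2},\sqrt\theta R)$ are admissible for small $\theta\ge0$. The derivative of $\cE$ along them at $\theta=0$ is
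$$\tfrac12\E DR^2-\E R=\tfrac12(w-\E R),$$
and it must be non-negative. By (\ref{wchi}), $D_0>w\ge\chi$. This forces $\vartheta=0$ and $a>\chi$. Then $\eta=\eta_\ell$ with $\ell=(a-\chi)/\sigma$, so $a=A(\ell)$ and $D=a+\mu$. Thus $\Phi_1\ge w-\E R\ge0$, and $a\ge a_c$. This contradicts (\ref{hyp}).

\textbf{Case 2:} $s>0$. Put $w=\E\rho/s$. Now $(\eta,\rho)$ minimizes
$$\tfrac12(a-\chi)\xi^2+\tfrac12(a-w)\rho^2-\sigma z\xi-s\rho$$
pointwise, over the half disc or the half circle. For $z\ne0$ the linear terms force $z\eta>0$ and $\rho>0$. The multiplier rule therefore gives
$$\eta=\frac{\sigma z}{D-\chi},\qquad \rho=\frac s{D-w},\qquad D>\max(\chi,w).$$
Here $D=\max(a,D_1)$ on the type $I$ and $D=D_1$ on the type $J$, where $D_1>\max(\chi,w)$ solves
$$\frac{\sigma^2z^2}{(D_1-\chi)^2}+\frac{s^2}{(D_1-w)^2}=1 .$$
The function $D_1$ is smooth, strictly increasing and unbounded in $|z|>0$. The function $R=\rho/s$ satisfies $\E R=w$ and $\E R^2=1$. So (\ref{wchi}) holds, and $D-\chi\ge D-w\ge s$.

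Write $\eta=\psi(\sigma z)$. The function $\psi$ is odd, continuous and non-decreasing, since it is linear where $D=a$ and $\eta^2=1-\rho^2$ elsewhere. As $D$ is non-decreasing in $|z|$,
$$0\le\psi'\le(D-\chi)^{-1}\le R\le1/s,$$
and the second inequality is strict for large $|z|$. So $\psi$ is Lipschitz and $\E\psi'^2<\E R^2=1$.
\end{proof}

\subsection{Failure of the Sufficient Condition}
\begin{theorem}\label{Tgap}
Assume (\ref{hyp}). There is $c>0$ such that w.h.p.\ $d_n\le\min(\mathrm P)-cn$. In particular no KKT point satisfies (\ref{SC}).
\end{theorem}
\begin{proof}
Apply Lemma \ref{Lcomp} with $V=(x,0)$, $c=(1,0)$ and $\varphi=a|x|^2/2$. Given a feasible $x$, couple the empirical law of the types and of $\Gamma g_1/|g_1|$ with $(\iota,z)$. The comparison value is then $n\cE(\xi)+o(n)$, uniformly in $x$, for a random variable $\xi$ with $|\xi|\le1$ and $|\xi|=1$ on the type $J$. Replacing $\xi$ by $\sign(z)\,\E[\xi^2\mid\iota,z]^{1/2}$ does not increase $\cE(\xi)$. Hence $\min(\mathrm P)\ge nE_1-o(n)$. By Lemma \ref{Lscalar} it remains to prove that $d_n\le nE_*+o(n)$.

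Suppose $C\succeq0$ and $x_i^2+C_{ii}\le1$, with equality for $i\in J$. If $L(\cdot,\mu)$ is bounded below for admissible multipliers $\mu$, then $Q+\diag(\mu)\succeq0$, and
\begin{equation}\label{weak}
\inf L(\cdot,\mu)\le L(x,\mu)+\tfrac12\tr\big((Q+\diag(\mu))C\big)\le f(x)+\tfrac12\tr(QC).
\end{equation}
We construct a suitable pair $(x,C)$. Keep the notation of Case 2 above and fix $\varepsilon>0$. Let $x=x^k$ be given by Lemma \ref{Lamp}, with $k$ so large that w.h.p.\ $f(x)\le n(\cE(\eta)+\varepsilon)$. Let $\mathsf R$ be the diagonal matrix with entries $R(u_i^k/\sigma)$. Then $\|\mathsf R\|\le1/s$, $\tr\mathsf R/n\to w$ and $\tr\mathsf R^2/n\to1$. Also $x_i^2+s^2\mathsf R_{ii}^2\le1$, with equality for $i\in J$. Define
$$X_{-1}=0,\qquad X_0=\mathsf R,\qquad X_{j+1}=\mathsf R(WX_j-wX_{j-1}).$$
We claim that for fixed $j,l\ge0$, uniformly over diagonal matrices $\mathsf B$ with $\|\mathsf B\|\le1$,
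\begin{equation}\label{free}
\tr(X_j^T\mathsf BX_l)=\one_{j=l}\tr(\mathsf B\mathsf R^2)+o(n),\qquad \tr(X_j^TWX_l)=\one_{|j-l|=1}\,wn+o(n).
\end{equation}

For deterministic bounded diagonal matrices with the same limiting traces, this follows from asymptotic freeness. The trace of a word is a sum over the non-crossing pairings of its letters $W$. The subtracted term in the recursion cancels the pairings that join two letters of the same $X_j$. At most one nested pairing survives, and it gives (\ref{free}).

Our diagonal matrices depend on $W$, so we need uniformity. On the convex set $\|W\|\le3$ the traces are $O(1)$-Lipschitz functions of standard normal variables. So deviations of size $\delta n$ on this set have probability at most $e^{-c(\delta)n^2}$. Bounded diagonal matrices have $\delta$-nets of size $e^{O(n)}$ in the operator norm, and a union bound proves the claim.

Fix an integer $N$, and put $X=sN^{-1/2}\sum_{j=0}^{N-1}(-1)^jX_j$. By (\ref{free}),
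$$\sum_i\big|(XX^T)_{ii}-s^2\mathsf R_{ii}^2\big|=o(n),\qquad \tr(X^TWX)=-2ws^2(1-1/N)\,n+o(n).$$
Replace row $i$ of $X$ by a nearest vector of length $s\mathsf R_{ii}$. This changes $X$ by $o(\sqrt n)$ in the Frobenius norm, and makes $C=XX^T$ admissible in (\ref{weak}). Since $E_*=\cE(\eta)+as^2/2-ws^2$, we obtain
$$d_n\le n\big(E_*+\varepsilon+ws^2/N\big)+o(n).$$
As $\varepsilon$ and $N$ are arbitrary, the theorem holds for every $c<E_1-E_*$.
\end{proof}

\section{Conclusion}
For Gaussian box constrained programs, the Lagrange multiplier criterion recognizes the global minimizer above the explicit threshold $a_c<2$ and fails below it. The KKT conditions alone determine the global minimizer down to the smaller threshold $a_u$. Between the two, the program can be solved in nearly linear time although its duality gap is proportional to the dimension. Any positive proportion of binary variables defeats the criterion.

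Our proofs use Gaussian data and do not treat the critical values themselves or additional quadratic constraints. Below $a_u$ we have shown that KKT points are numerous in expectation; whether they are numerous with high probability remains open.

\end{document}
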